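\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{natbib}
\def\qed{\rule{2mm}{2mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{\mathcal D}
\newcommand{\sign}{\operatorname{sign}}

\title{Minimax Limits to Inference for\\ Large-Scale Linear Systems in Discrete Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations are needed to test whether choice probabilities solve the linear system generated by a nonparametric random utility model. Consumers are spread uniformly over $J$ markets, each offering $k$ out of $m$ alternatives at known prices, so the system has $p=kJ$ equations. We show that the smallest $\ell_1$ violation detectable with $n$ observations is, in the worst case over menus and prices, of order
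$$\min\big\{1,\ p^{1/4}n^{-1/2}+\min\{(p/n)^{1/2},\,(km/n)^{1/4}\}\big\},$$
with no logarithmic factors. The upper bound holds for all designs and is attained by a test that controls size in finite samples. The lower bound covers all tests. It is proved for large $J$ and $m$ with $\min\{n,p\}\le\min\{J,m\}^{s/2}$, where $s$ is any fixed integer with $2\le s\le k-2$, and its constants depend on $s$. In this range, the requirement $p/n\to0$ anticipated by Fang, Santos, Shaikh and Torgovitsky cannot be avoided by any test when $J=O(m)$. With more markets, the model can be tested with far fewer observations than equations. For fixed $k\ge2$, large $J/m$ and a restricted range of $n$, randomly drawn menus are as hard as the worst case.
\end{abstract}

\begin{center}
\textsc{Keywords:} linear systems, random utility, specification testing, minimax separation.
\end{center}

\section{Introduction}

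Let $\{Z_i\}_{i=1}^n$ be an i.i.d.\ sample from $P$, let $\beta(P)\in\mathbf R^p$ be a vector of choice probabilities, and let the columns of a known $p\times d$ matrix $A$ list the choices that a utility maximizer could make. We ask how large $n$ must be in order to test
\begin{equation}\label{eq:null}
H_0:\ \beta(P)=Ax\text{ for some }x\ge0 .
\end{equation}
\citet{fsst}, henceforth FSST, develop a test of \eqref{eq:null} for general $A$, with discrete choice and random utility among their leading applications. Under moment conditions, their distributional approximation allows $p^2/n\to0$ up to logarithms. After their Theorem 4.1 they observe that some matrices may permit $p>n$, but they expect at least $p/n\to0$ to be needed when $\beta(P)$ is estimated by empirical frequencies. That observation concerns a particular statistic. We determine what can be achieved by any test in two models of choice from finite menus.

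The answer depends on a quantity other than $p$ and $d$. Suppose that there are $J$ equally likely markets, each offering $k$ out of $m$ alternatives, so that $p=kJ$. Measure a violation of \eqref{eq:null} by the average $\ell_1$ distance between the true choice probabilities and the closest ones that the model allows. For every choice of menus and prices, we construct a test that detects violations larger than a constant multiple of
\begin{equation}\label{eq:rate}
\delta_n\equiv\min\Big\{1,\ \frac{p^{1/4}}{\sqrt n}+\min\Big\{\sqrt{\frac pn},\ \Big(\frac{km}{n}\Big)^{1/4}\Big\}\Big\}.
\end{equation}
We then exhibit menus and prices for which no test detects violations equal to a small multiple of $\delta_n$. The lower bound requires $J$ and $m$ to be large and $\min\{n,p\}\le\min\{J,m\}^{s/2}$ for a fixed integer $s$ with $2\le s\le k-2$. In that range, detecting a violation of size $\epsilon$ takes on the order of
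$$\frac{\sqrt p}{\epsilon^2}+\min\Big\{\frac{p}{\epsilon^2},\ \frac{km}{\epsilon^4}\Big\}$$
observations in the worst case. When $J=O(m)$, testing the model is therefore as hard as estimating all $p$ probabilities, and the condition anticipated by FSST is necessary. When $J/m\to\infty$, it is not: $n$ need only be of larger order than $\sqrt p+km$. There is then a range of sample sizes in which precision improves at the rate $n^{-1/4}$ and no faster.

The upper bound rests on the fact that a consumer's choices in any collection of markets are determined by the number of times each alternative is chosen. We use this fact to estimate the choice probabilities in chi-square distance under the null. For the lower bound we build populations of rational consumers whose choice probabilities cannot be told apart from independent noise. Each group of consumers carries a hidden vector of signs, which affects a market only through a product of several of its entries. Independent noise of the same magnitude violates the model.

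Tests of \eqref{eq:null} have been studied mainly for size and computation; see \citet{ks}, FSST, \citet{csz} and, for estimated coefficients, \citet{bai}. The closest minimax results concern narrower null hypotheses. \citet{su} give lower bounds for testing independence of irrelevant alternatives, and \citet{ms} study generalized Thurstone models for pairwise comparisons. In a Gaussian model, \citet{bcg} show that the worst convex null hypothesis has separation rate $\sqrt{p/n}$ up to logarithms, which does not determine the rate for a given polytope. We know of no earlier minimax testing rate for the unrestricted random utility model. Our test follows the strategy of \citet{adk}, who learn in chi-square distance and then test fit. The first term of \eqref{eq:rate} comes from the construction of \citet{pan}, and the exponent $1/4$ is familiar from estimation over convex hulls \citep{tsy}. Random parity constraints are a standard source of lower bounds in property testing \citep{bot}.

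Section \ref{sec:app} describes the models, and Section \ref{sec:geo} records the geometric facts that we need. Sections \ref{sec:test} and \ref{sec:lower} contain the test and the lower bounds. All proofs are in the Appendix.

\section{Applications}\label{sec:app}

Fix $2\le k\le m$. A \emph{design} $\D$ specifies, for each market $t\in\{1,\ldots,J\}$, a menu $S_t\subseteq\{1,\ldots,m\}$ of size $k$ and prices $\mathsf p_{tj}\in\mathbf R$ for $j\in S_t$. Menus may be repeated. A consumer with valuations $v\in\mathbf R^m$ chooses
\begin{equation}\label{eq:choice}
\sigma_t=\arg\max_{j\in S_t}\ (v_j-\mathsf p_{tj}).
\end{equation}
A \emph{type} is a vector $\sigma=(\sigma_t)_{t=1}^J$ generated by some $v$ for which all these maximizers are unique. The matrix $A$ has a row for each pair $(t,j)$ with $j\in S_t$, and a column $a_\sigma$ for each type, with entries $1\{\sigma_t=j\}$.

We observe $Z=(T,Y)$, where the market $T$ is uniformly distributed and $Y\in S_T$. Set $\beta_{tj}(P)\equiv P(Y=j\mid T=t)$. Any solution $x$ of \eqref{eq:null} belongs to the probability simplex $\mathcal X$ in $\mathbf R^d$.

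\begin{example}\label{ex:dc}\rm
{\bf (Discrete Choice).} With $k=m$, all alternatives are offered and only prices vary. This is the model of \citet{tty} and Example 2.4 in FSST, for one value of the conditioning covariates. \qed
\end{example}

\begin{example}\label{ex:rum}\rm
{\bf (Random Utility).} With zero prices, types correspond to rankings of the alternatives and \eqref{eq:null} is the hypothesis of \citet{mr} for finite menus. Example 2.5 in FSST is its analogue for linear budget sets, which we do not treat. \qed
\end{example}

We measure the violation of the null hypothesis by
\begin{equation}\label{eq:rho}
\rho(P)\equiv\min_{x\in\mathcal X}\frac1J\|\beta(P)-Ax\|_1\in[0,2].
\end{equation}
The \emph{minimax separation} $\epsilon_n(\D)$ is the infimum of all $\epsilon>0$ for which some, possibly randomized, test rejects with probability at most $1/4$ whenever $\rho(P)=0$ and at least $3/4$ whenever $\rho(P)\ge\epsilon$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between appearances.

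\section{Geometry of the Null Hypothesis}\label{sec:geo}

The first lemma is a known count of the regions in an arrangement of tropical hyperplanes \citep{ds}. We include its short proof.

\begin{lemma}\label{lm:count}
For any markets $t_1,\ldots,t_L$, the vector $(\sigma_{t_1},\ldots,\sigma_{t_L})$ takes at most $\binom{L+m}{m}$ values as $\sigma$ ranges over the types.
\end{lemma}

The count does not depend on the prices or the menu size. Neither do its two consequences below.

\begin{lemma}\label{lm:width}
(i) Let $\nu$ be a distribution on markets and $0<\kappa\le1$. Any set of types in which every pair satisfies $\nu(t:\sigma_t\ne\sigma'_t)>\kappa$ has at most $\exp\{Cm\log(2/\kappa)\}$ elements.

(ii) Let $h\in\mathbf R^p$ have independent uniform signs on a fixed set of coordinates and zeros elsewhere, and fix $\bar\beta\in A\mathcal X$. With probability at least $0.95$, we have $\max_\sigma\langle h,a_\sigma-\bar\beta\rangle\le C\sqrt{mJ}$.
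\end{lemma}

Part (i) controls the estimation error in our test. Part (ii) shows that random perturbations leave the null hypothesis, by way of the inequality
\begin{equation}\label{eq:dual}
J\|h\|_\infty\,\rho(P)\ge\langle h,\beta(P)\rangle-\max_\sigma\langle h,a_\sigma\rangle,
\end{equation}
which holds for all $h\in\mathbf R^p$ by H\"older's inequality.

\section{The Test}\label{sec:test}

\subsection{The Test Statistic}

Fix a level $\alpha\in(0,1)$. The construction has three steps.

\noindent{\bf Step 1.} Independently and with probability $1/2$, replace each $Y_i$ by a uniform draw from its menu. The modified observations, still denoted by $Z_i$, have mass function
$$q_P(t,j)\equiv\frac{\beta_{tj}(P)}{2J}+\frac1{2p}.$$
Let $\mathcal Q$ be the compact convex set of such functions with $\beta(P)\in A\mathcal X$. The $\ell_1$ distance from $q_P$ to $\mathcal Q$ is $\rho(P)/2$.

\noindent{\bf Step 2.} Let $n_1\equiv\lfloor n/2\rfloor$. For each cell $z=(t,j)$, compute a maximum likelihood estimator over $\mathcal Q$ from the augmented sample $(Z_1,\ldots,Z_{n_1},z)$, and let $\tilde q(z)$ be its value at $z$. Among several maximizers, select one by a rule that depends only on the cell counts. Up to normalization, $\tilde q$ is the sequential normalized maximum likelihood estimator of \citet{rr}; see also \citet{mg}. It satisfies $\tilde q\ge1/(2p)$. Define
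$$\Delta(q)\equiv\sum_z\frac{(q(z)-\tilde q(z))^2}{\tilde q(z)}.$$

\noindent{\bf Step 3.} Let $n_2\equiv n/4$, draw a Poisson number with mean $n_2$, and let $N_z$ be the cell counts among that many of the remaining observations. As in \citet{adk}, set
$$U_n\equiv\sum_z\frac{(N_z-n_2\tilde q(z))^2-N_z}{n_2^2\,\tilde q(z)}.$$
If the Poisson number exceeds $n/2$, set $U_n=0$ instead.

\subsection{The Critical Value}

The critical value is based on the following risk bound.

\begin{lemma}\label{lm:learn}
There is a universal $C_1\ge1$ such that $E_P[\Delta(q_P)]\le C_1\sqrt{km/n}$ whenever $q_P\in\mathcal Q$ and $n\ge2km$.
\end{lemma}

Let $K\equiv90/\alpha$ and $\tau_n\equiv K(\sqrt p/n_2+C_1\sqrt{km/n})$. The test $\phi_n$ rejects if $\tau_n\le1$ and either $\min_{q\in\mathcal Q}\Delta(q)>\tau_n$ or $U_n>2\tau_n$.

\begin{theorem}\label{th:upper}
For every design and every $n$, the test $\phi_n$ has size at most $\alpha$, and it has power at least $1-\alpha$ whenever $\rho(P)\ge12\sqrt{\tau_n}$. Moreover, $\epsilon_n(\D)\le C\delta_n$.
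\end{theorem}

The last claim is obtained by using whichever of $\phi_n$ and the plug-in test has the better guarantee. This choice depends only on $(n,J,k,m)$.

\begin{remark}\rm
The proof is unchanged if $\mathcal X$ is replaced by a nonempty closed convex subset, both in the null hypothesis and in \eqref{eq:rho}. We may therefore add a known equation that fixes the value of a counterfactual, and invert the test as FSST do. The resulting confidence sets are valid in finite samples. Computing $\phi_n$ requires $p+1$ convex programs in $x$. We have not tried to make the constants small. \qed
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Worst Case}

Our main result shows that Theorem \ref{th:upper} cannot be improved.

\begin{theorem}\label{th:lower}
For every integer $s\ge2$ there are constants $c_s,C_s>0$ with the following property. If $s+2\le k\le m$, $\min\{J,m\}\ge C_s$ and
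\begin{equation}\label{eq:range}
\min\{n,p\}\le\min\{J,m\}^{s/2},
\end{equation}
then some design satisfies $\epsilon_n(\D)\ge c_s\delta_n$. Its prices can be taken in $\{0,1\}$, and equal to zero if $k\le m/2$.
\end{theorem}

The theorem thus applies to both examples. In Example \ref{ex:dc}, where $k=m$, we may take $s$ as large as we wish, so \eqref{eq:range} covers all sequences in which $J$ and $m$ grow like powers of each other.

To see where the exponent $1/4$ comes from, suppose that $k$ is fixed and that the population consists of $r$ groups of equal size. Each group is described by about $m$ hidden signs. It moves a choice probability by about $1/r$, so the sample carries information of order $n/r^2$ about those signs. When $n/r^2$ is small relative to $m$, the group's effects on different markets look independent. The $r$ effects add up to fluctuations of order $r^{-1/2}$, and truly independent fluctuations of this size violate the model once $J/m$ is large relative to $r$. Taking $r$ of order $\sqrt{n/m}$ gives $(m/n)^{1/4}$.

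Two further steps are needed. The factor $k$ comes from running about $k$ copies of this construction on the same menus, each with its own outside option; a related device appears in the storage lower bound of \citet{ckt}. The term $\sqrt{p/n}$ requires shrinking the groups to a small share of the population. The remaining consumers must then lie on a face of the null hypothesis, or they could absorb the violation.

\begin{corollary}\label{cor}
Consider a sequence of problems with $5\le k\le m$, $\min\{J,m\}\to\infty$ and $k\le\min\{J,m\}^a$ for some fixed $a$. Then $\sup_\D\epsilon_n(\D)\to0$ if and only if
$$\frac{n}{\sqrt p+\min\{p,km\}}\to\infty.$$
\end{corollary}

In Example \ref{ex:dc}, under these conditions, $p/n\to0$ is necessary and sufficient when the number of price vectors is at most proportional to the number of plans. When it is of larger order, the condition becomes $(\sqrt p+m^2)/n\to0$.

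\subsection{Random Menus}

The difficulty is not confined to specially chosen designs. The next result also covers menus of size two and three.

\begin{theorem}\label{th:random}
For every $k\ge2$ there is a $c_k>0$ with the following property. Let prices be zero and let the menus be independent and uniformly distributed over the subsets of size $k$. If $m\ge1/c_k$, $J\ge m/c_k$ and $n\le c_k\min\{J^2/m,\,m^{k/2}\}$, then $\epsilon_n(\D)\ge c_k\delta_n$ with probability at least $0.9$.
\end{theorem}

We do not claim that $\delta_n$ is the exact rate outside the ranges of Theorems \ref{th:lower} and \ref{th:random}.

\appendix
\section{Appendix}

\subsection{Proofs for Sections \ref{sec:geo} and \ref{sec:test}}

\noindent\emph{Proof of Lemma \ref{lm:count}:} Suppose that two types $\sigma,\sigma'$ choose each alternative equally often in $t_1,\ldots,t_L$ but differ in one of these markets. Sum the inequalities implied by \eqref{eq:choice} for the valuations that generate $\sigma$. The valuations cancel, so $\sigma$ spends strictly less in total than $\sigma'$. The reverse inequality holds by symmetry, which is a contradiction. The choices are therefore determined by $m$ non-negative counts that sum to $L$. \qed

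\medskip\noindent\emph{Proof of Lemma \ref{lm:width}:} For (i), let the set have $M\ge2$ elements and draw $L=\lceil2\kappa^{-1}\log M\rceil$ markets from $\nu$. A given pair agrees on all of them with probability at most $M^{-2}$, so some draw separates every pair. Lemma \ref{lm:count} gives $M\le(e(1+L/m))^m$. Hence $y\equiv m^{-1}\log M$ satisfies $y\le1+\log(2/\kappa)+\log(1+y)$, which implies (i).

For (ii), take $\nu$ uniform. The process $\langle h,a_\sigma\rangle$ has sub-Gaussian increments with respect to $\|a_\sigma-a_{\sigma'}\|_2=\{2J\nu(\sigma_t\ne\sigma'_t)\}^{1/2}$. By (i) and Dudley's entropy bound \citep[Chapter 13]{blm},
$$E\max_\sigma\langle h,a_\sigma-\bar\beta\rangle\le C\sqrt{mJ}\int_0^1\sqrt{\log(2/y^2)}\,dy\le C\sqrt{mJ}.$$
The maximum is non-negative because $\bar\beta\in A\mathcal X$, so Markov's inequality applies. \qed

\begin{lemma}\label{lm:max}
Let $(T_i,Y_i)_{i=1}^n$ be i.i.d., with $\mu_{tj}\equiv P(Y=j\mid T=t)\ge1/(2k)$ for all $j\in S_t$. Set $W_i(\sigma)\equiv1\{Y_i=\sigma_{T_i}\}/\mu_{T_iY_i}$. If $n\ge km$, then
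$$E\max_\sigma\frac1n\sum_{i=1}^nW_i(\sigma)\le1+C\sqrt{km/n}.$$
\end{lemma}

\noindent\emph{Proof:} Condition on the markets and let $\nu$ be their empirical distribution. The $W_i(\sigma)$ are independent across $i$, lie in $[0,2k]$ and have mean one. Write $X(\sigma)\equiv\sum_iW_i(\sigma)$, $B\equiv n/(km)$ and $H\equiv\lceil\log_2B\rceil$. For $0\le l\le H$, Lemma \ref{lm:width}(i) gives a set of at most $e^{Cm(l+1)}$ types that contains, for each $\sigma$, a type $\sigma^l$ with $\nu(\sigma_t\ne\sigma^l_t)\le2^{-l}$. For $l=0$ we use a single type, so $EX(\sigma^0)=n$.

\noindent\underline{Step 1:} (Coarse Scales). The difference $X(\sigma^l)-X(\sigma^{l-1})$ is a sum of independent centered terms bounded by $2k$. At most $3n2^{-l}$ of them are not identically zero, and each has variance at most $4k$. For $M$ sums of this kind with variance at most $V$, Bernstein's inequality bounds the expected maximum by $C(\sqrt{V\log M}+k\log M)$ \citep[Chapter 2]{blm}. Since $H^2\le C\sqrt B$,
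$$E\max_\sigma\{X(\sigma^H)-X(\sigma^0)\}\le C\sum_{l=1}^H\big(\sqrt{kmn\,l2^{-l}}+kml\big)\le C\sqrt{kmn}.$$

\noindent\underline{Step 2:} (Remainder). Let $D(\sigma)\equiv\{i:\sigma_{T_i}\ne\sigma^H_{T_i}\}$, which has at most $km$ elements. Let $I$ contain each index independently with probability $\lambda\equiv1/(2k)$. Then
$$\Pi(\sigma)\equiv\prod_{i\in D(\sigma)}(1-\lambda+\lambda W_i(\sigma))=E_I\prod_{i\in I\cap D(\sigma)}W_i(\sigma).$$
For fixed $I$, the last product is non-negative, has mean one, and depends on $\sigma$ only through $\sigma^H$ and $(\sigma_{T_i})_{i\in I}$. Bound its maximum by the sum over these possibilities. Using Lemma \ref{lm:count} and $\binom{L+m}{m}\le(1+1/B)^L(1+B)^m$, we obtain
$$E\max_\sigma\Pi(\sigma)\le e^{Cm(H+1)}e^{\lambda n/B}(1+B)^m\le e^{Cm(H+1)}.$$
For $0\le\lambda w\le1$ we have $\log(1-\lambda+\lambda w)\ge\log(1-\lambda)+\log(1+\lambda w)\ge-2\lambda+\lambda w/2$. Jensen's inequality therefore yields
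$$E\max_\sigma\{X(\sigma)-X(\sigma^H)\}\le E\max_\sigma\sum_{i\in D(\sigma)}W_i(\sigma)\le4km+Ckm(H+1)\le C\sqrt{kmn}.$$
Adding the two steps proves the lemma. \qed

\medskip\noindent\emph{Proof of Lemma \ref{lm:learn}:} Let $Z_1,\ldots,Z_{n_1+1}$ be i.i.d.\ with mass function $q_P$, let $P_n$ be their empirical measure, and let $\hat q$ be the maximum likelihood estimator computed from all of them. Because $\mathcal Q$ is convex and contains $q_P$, the first order condition gives $P_n[q_P/\hat q]\le1$. By construction $\tilde q(Z_{n_1+1})=\hat q(Z_{n_1+1})$. Exchangeability then implies
$$E\sum_z\frac{q_P(z)^2}{\tilde q(z)}=EP_n[q_P/\hat q]\le1,\qquad E\sum_z\tilde q(z)=EP_n[\hat q/q_P].$$
Expanding the square in $\Delta$ shows that $E\Delta(q_P)\le E\max_{q\in\mathcal Q}P_n[q/q_P]-1$.

Take $\mu_{tj}=Jq_P(t,j)$ in Lemma \ref{lm:max}. If $q$ corresponds to $x\in\mathcal X$, then
$$\frac{q(Z_i)}{q_P(Z_i)}=\frac12\sum_\sigma x_\sigma W_i(\sigma)+\frac1{2p\,q_P(Z_i)}.$$
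The last term has mean $1/2$ and does not depend on $q$. Lemma \ref{lm:max}, with sample size $n_1+1\ge km$, completes the proof. \qed

\medskip\noindent\emph{Proof of Theorem \ref{th:upper}:} If $\tau_n>1$, the claims about $\phi_n$ are trivial. Suppose that $\tau_n\le1$, which implies $n\ge2km$ and $n\ge4K$. The Poisson number exceeds $n/2$ with probability at most $4/n\le1/K$. At this cost we may treat the $N_z$ as independent Poisson variables with means $n_2q_P(z)$.

Condition on $\tilde q$, and write $\Delta\equiv\Delta(q_P)$ and $M\equiv\max\{\Delta,\tau_n\}$. If $N$ is Poisson with mean $\lambda$, then $(N-b)^2-N$ has mean $(\lambda-b)^2$ and variance $2\lambda^2+4\lambda(\lambda-b)^2$. Hence $EU_n=\Delta$. Since $\tilde q\ge1/(2p)$, we also have $\sum_z(q_P(z)/\tilde q(z)-1)^2\le2p\Delta$, and therefore
$$\mathrm{Var}\{U_n\}\le\frac{4p+8p\Delta}{n_2^2}+\frac{4\Delta(1+\sqrt{2p\Delta})}{n_2}\le\frac{22M^2}{K}.$$
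The last step uses $\sqrt p/n_2\le\tau_n/K$ and $\tau_n\le1$. Thus $|U_n-\Delta|\le M/2$ except with probability $88/K$.

Under the null, Lemma \ref{lm:learn} gives $\Delta\le\tau_n$ except with probability $1/K$. Outside these three exceptional events neither rule rejects, so the size is at most $90/K=\alpha$.

Now let $\rho(P)\ge12\sqrt{\tau_n}$, and suppose that $\Delta(q^\star)\le\tau_n$ for some $q^\star\in\mathcal Q$, since otherwise the test rejects. By the Cauchy--Schwarz inequality, $S\equiv\sum_z\tilde q(z)$ satisfies $(S-1)^2\le S\Delta(q^\star)\le S$, so $S\le3$. The same inequality gives
$$6\sqrt{\tau_n}\le\|q_P-q^\star\|_1\le\sqrt{3\Delta}+\sqrt{3\tau_n}.$$
Hence $\Delta\ge6\tau_n$, and the test rejects with probability at least $1-\alpha$.

Finally, the empirical distribution of the unmodified data has expected $\ell_1$ error at most $\sqrt{p/n}$. Rejecting when its distance to $J^{-1}A\mathcal X$ exceeds $4\sqrt{p/n}$ shows that $\epsilon_n(\D)\le8\sqrt{p/n}$. Combining this with the result for $\alpha=1/4$ and with $\epsilon_n(\D)\le2$ gives $\epsilon_n(\D)\le C\delta_n$. \qed

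\subsection{Auxiliary Results for Section \ref{sec:lower}}

In the \emph{Poisson experiment} the sample size is Poisson with mean $20n$. The cell counts are then independent Poisson variables with means $20n\beta_{tj}/J$. Two such count vectors with means $\lambda$ and $\lambda'$ have chi-square divergence
\begin{equation}\label{eq:poi}
\exp\Big\{\sum_z(\lambda_z-\lambda'_z)^2/\lambda'_z\Big\}-1.
\end{equation}

\begin{lemma}\label{lm:priors}
Consider two priors on $P$. Suppose that $\rho(P)=0$ almost surely under the first, that $\rho(P)\ge\epsilon$ with probability at least $0.9$ under the second, and that the induced laws of the Poisson experiment are within $1/4$ in total variation. Then $\epsilon_n(\D)\ge\epsilon$.
\end{lemma}

\noindent\emph{Proof:} The Poisson sample has at least $n$ observations with probability at least $0.94$. Suppose that a test has size at most $1/4$ and power at least $3/4$ when $\rho(P)\ge\epsilon$. Apply it to the first $n$ observations, and accept if there are fewer. It rejects with probability at most $1/4$ under the first prior and at least $0.9\times0.94\times0.75>1/2$ under the second. This is impossible. \qed

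\medskip
Define $\delta_n'\equiv\min\{1,p^{1/4}/\sqrt n\}$ and $\delta_n''\equiv\min\{1,\sqrt{p/n},(km/n)^{1/4}\}$, so that $\delta_n\le\delta_n'+\delta_n''$. The next lemma shows that, for designs with zero prices, it suffices to bound $\epsilon_n(\D)$ from below by a multiple of $\delta_n''$.

\begin{lemma}\label{lm:pan}
Every design with zero prices satisfies $\epsilon_n(\D)\ge c\delta_n'-C\sqrt{m/J}$. Consequently, $\delta_n\le C(\epsilon_n(\D)+\delta_n'')$.
\end{lemma}

\noindent\emph{Proof:} A uniformly random ranking generates $\bar\beta_{tj}=1/k$, which is our first prior. For the second, form $\lfloor k/2\rfloor$ disjoint pairs in each menu. Give the two cells of a pair the probabilities $(1\pm\eta\xi)/k$, where $\eta=c\delta_n'$ and the $\xi$ are independent uniform signs. The chi-square divergence of this mixture from the null is at most
$$\cosh(40n\eta^2/p)^{p/2}-1\le\exp(400n^2\eta^4/p)-1,$$
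which is below $1/4$ for small $c$.

Let $h$ equal $\xi$ on the first cell of each pair and zero elsewhere. Then $\langle h,\beta-\bar\beta\rangle\ge J\eta/3$. By \eqref{eq:dual} and Lemma \ref{lm:width}(ii), $\rho\ge\eta/3-C\sqrt{m/J}$ with probability at least $0.95$. Lemma \ref{lm:priors} gives the first claim.

It follows that either $\delta_n'\le C\epsilon_n(\D)$ or $\delta_n'\le C\sqrt{m/J}$. We always have $\delta_n'\le\min\{1,\sqrt{p/n}\}$. In the second case, multiplying the two bounds gives $(\delta_n')^2\le C\sqrt{km/n}$, and so $\delta_n'\le C\delta_n''$. \qed

\medskip
For $\omega\in\{-1,1\}^m$ and a set $b$ of alternatives, write $\omega_b\equiv\prod_{u\in b}\omega_u$. Suppose that each market $t$ is labelled \emph{main} or \emph{side} and is assigned a set $e_t$ of $s\ge2$ alternatives. A \emph{cover} consists of a set $F$ of markets containing at least one main market, together with sets $b_t\subseteq e_t$ for $t\in F$. We require that $|b_t|\ge2$, that $b_t=e_t$ when $t$ is main, and that every alternative lie in an even number of the $b_t$. Let $\mathcal C(\vartheta)$ be the sum of $\vartheta^{|F|}$ over all covers.

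\begin{lemma}\label{lm:parity}
Let $\omega$ be uniform on $\{-1,1\}^m$. Given $\omega$, let the markets produce independent observations with laws $Q_t(\omega)$. Suppose that:
(i) $Q_t(\omega)$ depends only on $(\omega_u)_{u\in e_t}$, and only on $\omega_{e_t}$ when $t$ is main;
(ii) $E[\omega_uQ_t(\omega)]=0$ for all $u$ and $t$;
(iii) $\chi^2(Q_t(\omega)\|Q_t(\omega'))\le\theta$ for all $t,\omega,\omega'$.
Then replacing the products $\omega_{e_t}$ in the main markets by new independent uniform signs changes the joint law of the observations by at most $\mathcal C(2^s\theta)^{1/2}$ in total variation.
\end{lemma}

\noindent\emph{Proof:} Let $\bar Q_t\equiv EQ_t(\omega)$ and expand $dQ_t(\omega)/d\bar Q_t=1+\sum_b\omega_bg_{tb}$. By (i) and (ii), only the sets $b$ allowed in a cover appear. Each $g_{tb}$ has mean zero under $\bar Q_t$. Its second moment is at most $\theta$, by (iii) and the convexity of the chi-square divergence.

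After the replacement, each main market has law $\bar Q_t$ and is independent of everything else. The difference between the two joint densities with respect to $\prod_t\bar Q_t$ is therefore the sum of $\prod_{t\in F}g_{tb_t}$ over all covers. Terms with different $F$ are orthogonal, and each $F$ carries at most $2^{s|F|}$ covers. By the Cauchy--Schwarz inequality, the squared $L^2$ norm of the difference is at most $\mathcal C(2^s\theta)$. \qed

\subsection{Proofs for Section \ref{sec:lower}}

\noindent\emph{Proof of Theorem \ref{th:lower}:} Constants in this proof may depend on $s$. In Steps 1--4 we assume that $k\le m/2$ and set all prices to zero.

\noindent\underline{Step 1:} (Construction). Set $K_s\equiv s2^{2s+30}$ and $N\equiv\lfloor\min\{m/(2s),J/K_s\}\rfloor$. Let $r$ be the largest odd integer not exceeding
$$\max\big\{1,\ \min\{J/(K_sN),\sqrt{n/(kN)}\}\big\},$$
and let $\eta\equiv c_1\min\{1,r\sqrt{kN/n}\}$, where $c_1\le1/2$ is chosen in Step 2. Note that $J\ge K_srN$ and $N\ge c\min\{J,m\}$.

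Designate $sN$ alternatives as \emph{items}, with $N$ of each color $1,\ldots,s$. Among the remaining alternatives, select one alternative $w$ and $g\equiv k-s-1\ge k/(s+2)$ \emph{outside options}. Menu $t$ consists of $w$, all outside options, and a set $e_t$ containing one item of each color.

A share $(1-\eta)/2$ of the population ranks $w$ first. For each outside option $o$, a share $(1-\eta)/(2g)$ ranks $o$ first. The rest is divided into $gr$ groups of equal size, indexed by an outside option $o$ and by $l\le r$. Group $(o,l)$ has a sign vector $\omega^{ol}$. Each of its members draws $\zeta$ uniformly from $\{-1,1\}^s$, and regards an item $u$ of color $i$ as \emph{high} if $\zeta_i\omega^{ol}_u=-1$. She ranks the high items first, in decreasing order of color. Next come $o$ and $w$, with $o$ ahead if and only if $\prod_i\zeta_i=1$. Everything else follows, and remaining ties are broken in a fixed way.

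In market $t$, the pattern of high items is uniform whatever $\omega^{ol}$ is. With probability $2^{-s}$ no item is high, and then $\prod_i\zeta_i$ equals $\xi_{tol}\equiv\omega^{ol}_{e_t}$. Writing $y_{to}\equiv r^{-1/2}\sum_l\xi_{tol}$, we obtain
\begin{equation}\label{eq:beta}
\begin{aligned}
\beta_{to}&=\frac1g\Big\{\frac{1-\eta}2+\eta2^{-s-1}\Big(1+\frac{y_{to}}{\sqrt r}\Big)\Big\},\\
\beta_{tw}&=\frac{1-\eta}2+\eta2^{-s-1}\Big(1-\sum_o\frac{y_{to}}{g\sqrt r}\Big).
\end{aligned}
\end{equation}
The probabilities of the items do not depend on the signs, and they sum to at most $\eta$ in each market. These formulas define valid choice probabilities for any array of signs $\xi_{tol}$.

Under the first prior, the $\omega^{ol}$ are independent and uniform, so the null hypothesis holds. Under the second, all the $\xi_{tol}$ are independent uniform signs.

\noindent\underline{Step 2:} (The Priors Are Close). Changing one sign moves $\beta_{to}$ and $\beta_{tw}$ by $\eta2^{-s}/(gr)$, and both probabilities are at least $1/(4g)$. Also, $n\eta^2/(kr^2)\le c_1^2N\le c_1^2J$. For small $c_1$, \eqref{eq:poi} shows that condition (iii) of Lemma \ref{lm:parity} holds for each group, whatever the signs of the other groups, with
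$$\theta=\frac{Cn\eta^2}{Jkr^2}.$$
Label all markets main, so that conditions (i) and (ii) hold as well. Pass from the first prior to the second one group at a time, conditioning on the other groups. The total variation distance is then at most $gr\,\mathcal C(2^s\theta)^{1/2}$.

To choose the design, draw the items in the $e_t$ independently and uniformly from their colors. A set of $f$ markets is a cover only if $f$ is even and, in each color, the $f$ draws can be split into equal pairs. There are at most $f^{f/2}$ pairings, so this has probability at most $\min\{1,f/N\}^{sf/2}$. For $f\ge2$, the latter is at most $(f/N)^{f+s-2}$.

Let $\kappa\equiv e2^sJ\theta/N$, which is at most $1/2$ for small $c_1$. Using $\binom Jf\le(eJ/f)^f$ gives
$$E\,\mathcal C(2^s\theta)\le\sum_{f\ge2}\kappa^f(f/N)^{s-2}\le C\kappa^2N^{2-s}.$$
Fix a design for which $\mathcal C(2^s\theta)$ does not exceed this bound. Since $rN\le J$, we have $n\eta^2/r\le c_1^2\min\{n,p\}$. The total variation distance is therefore at most
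$$Ckr\kappa N^{1-s/2}\le\frac{Cn\eta^2}{rN^{s/2}}\le\frac{Cc_1^2\min\{n,p\}}{N^{s/2}}\le Cc_1^2,$$
by \eqref{eq:range}. We choose $c_1$ so that this is at most $1/4$.

\noindent\underline{Step 3:} (The Second Prior Violates the Null). For a set $U$ of items, let $\Gamma(U)\equiv\{t:e_t\cap U\ne\emptyset\}$. The family $\mathcal G$ of these sets has at most $2^{sN}$ members. It is closed under unions and contains both the empty set and the set of all markets. Put $\gamma\equiv2^{-s-10}/\sqrt r$ and $\Lambda\equiv2\sqrt{sNJ}$. The inequality $J\ge K_srN$ gives $\Lambda\le\gamma J/16$.

Call $o$ \emph{good} if $|y_{to}|\ge1/2$ in at least $J/8$ markets and
$$\Big|\sum_{t\in\Gamma}y_{to}\Big|\le\Lambda,\qquad\Big|\sum_{t\in\Gamma}\sign(y_{to})\Big|\le\Lambda\qquad\text{for all }\Gamma\in\mathcal G.$$
Because $r$ is odd, the signs of the $y_{to}$ are independent and uniform. The Paley--Zygmund inequality gives $P(|y_{to}|\ge1/2)\ge3/16$. By Hoeffding's inequality, $o$ fails to be good with probability at most $e^{-J/128}+4\cdot2^{sN}e^{-2sN}$, which is below $0.01$ when $C_s$ is large. With probability at least $0.98$, at least half of the outside options are therefore good. We work on this event.

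For a good $o$, let $\Gamma_o$ maximize
$$\psi(\Gamma)\equiv-\sum_{t\in\Gamma}\sign(y_{to})-\gamma|\Gamma|$$
over $\mathcal G$, and let $R_o$ be its complement. Since $\psi(\Gamma_o)\ge\psi(\emptyset)=0$, we have $|\Gamma_o|\le\Lambda/\gamma\le J/16$. The average $\bar h_o$ of $\sign(y_{to})$ over $R_o$ thus satisfies $|\bar h_o|\le4\Lambda/J\le\gamma$. Define
$$h_{to}\equiv(\sign(y_{to})-\bar h_o)1\{t\in R_o\}.$$
Then $\sum_th_{to}=0$. For $\Gamma\in\mathcal G$, the inequality $\psi(\Gamma\cup\Gamma_o)\le\psi(\Gamma_o)$ reads $-\sum_{t\in\Gamma\cap R_o}\sign(y_{to})\le\gamma|\Gamma\cap R_o|$. Consequently
\begin{equation}\label{eq:peel}
\sum_{t\notin\Gamma}h_{to}=-\sum_{t\in\Gamma}h_{to}\le2\gamma|\Gamma|\qquad\text{for all }\Gamma\in\mathcal G.
\end{equation}
Set $h=0$ on the cells of $w$ and of the outside options that are not good, and $h=-2\gamma$ on the cells of the items. Note that $\|h\|_\infty\le2$.

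Consider any ranking. Let $j^\star$ be its favorite among $w$ and the outside options, and let $U$ be the set of items ranked above $j^\star$. The ranking chooses an item in the markets of $\Gamma(U)$ and $j^\star$ in all others. Hence \eqref{eq:peel} implies that $\langle h,a_\sigma\rangle\le0$ for every type.

On the other hand, $R_o$ contains at least $J/16$ markets with $|y_{to}|\ge1/2$. For each good $o$, it follows that $\sum_th_{to}y_{to}\ge J/32-2\gamma\Lambda\ge J/64$. By \eqref{eq:beta} and $\sum_th_{to}=0$,
$$\langle h,\beta\rangle\ge\frac{\eta2^{-s-1}}{g\sqrt r}\cdot\frac g2\cdot\frac J{64}-2\gamma\eta J=2^{-s-9}\frac{\eta J}{\sqrt r}.$$
Inequality \eqref{eq:dual} yields $\rho\ge2^{-s-10}\eta/\sqrt r$.

\noindent\underline{Step 4:} (The Rate). By Lemma \ref{lm:priors} and the choice of $r$,
$$\epsilon_n(\D)\ge c\min\{r^{-1/2},\sqrt{rkN/n}\}\ge c\min\{1,\sqrt{p/n},(kN/n)^{1/4}\}.$$
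The right side is at least $c\delta_n''$, because $kN\ge c\min\{km,p\}$ and $(p/n)^{1/4}\ge\min\{1,\sqrt{p/n}\}$. Lemma \ref{lm:pan} then gives $\epsilon_n(\D)\ge c\delta_n$.

\noindent\underline{Step 5:} (Large Menus). If $k>m/2$, apply Steps 1--4 with menu size $\lfloor m/2\rfloor$. This preserves \eqref{eq:range} and changes $\delta_n$ by at most a constant factor. Then enlarge each menu to size $k$ with alternatives priced at one, and regard each $P$ as a distribution under which these are never chosen.

Valuations in $(0,1)^m$ never select an added alternative, so null distributions remain null. Conversely, each type in the enlarged design is generated by valuations with distinct coordinates. Deleting the added alternatives turns it into a type of the original design, and changes only its choices of those alternatives. In any mixture, this moves the mass of the added cells to original cells, which cannot increase the $\ell_1$ distance to $\beta(P)$. Thus $\rho(P)$ in the enlarged design is at least its value in the original one, and the same is true of $\epsilon_n$. \qed

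\medskip\noindent\emph{Proof of Corollary \ref{cor}:} The stated condition is equivalent to $\delta_n\to0$, so it is sufficient by Theorem \ref{th:upper}. If it fails, we may pass to a subsequence along which either $n=O(k\min\{J,m\})$, or $J/m\to\infty$ and $n=O(\sqrt p)$. In the second case, Lemma \ref{lm:pan} bounds $\sup_\D\epsilon_n(\D)$ away from zero. In the first, pass to a further subsequence along which $k$ is bounded or diverges. Theorem \ref{th:lower} then eventually applies, with $s=3$ or with a fixed $s>2a+2$ respectively. \qed

\medskip\noindent\emph{Proof of Theorem \ref{th:random}:} Constants may now depend on $k$. Split the alternatives into $k$ colors of nearly equal size. Take $s=k$ and $e_t=S_t$, and call a market main if its menu contains all colors. Let $r$ be the smallest odd integer with $r^2\ge C_2n/m$, for a large $C_2$ fixed in Step 2.

\noindent\underline{Step 1:} (Construction). Half of the population has a uniformly random ranking. The other half consists of $r$ equal groups with independent uniform sign vectors $\omega^l$. A member of group $l$ draws $\zeta$ uniformly from the sign vectors in $\{-1,1\}^k$ with product one. She values an alternative $u$ of color $i$ at $i$ if $\zeta_i\omega^l_u=-1$ and at $i-k-1$ otherwise, breaking ties in a fixed way. This defines the first prior.

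In a main market, the values of colors $2,\ldots,k$ have a distribution that does not depend on $\omega^l$. They determine the choice unless all of them are negative, which has probability $2^{1-k}$. In that case the consumer chooses color $k$ if $\omega^l_{S_t}=1$, and color $1$ otherwise. The second prior replaces each product $\omega^l_{S_t}$ in the main markets by a new independent uniform sign $\xi_{tl}$, and leaves the side markets unchanged.

\noindent\underline{Step 2:} (The Priors Are Close). We apply Lemma \ref{lm:parity} to one group at a time. Condition (i) was just verified. Flipping $\omega^l$ on two entire colors does not change the group's distribution of valuations, which gives (ii). Every choice probability is at least $1/(2k)$, and each group has mass $1/(2r)$. Hence (iii) holds with $\theta=Cn/(Jr^2)$ by \eqref{eq:poi}.

List each menu in random order. A candidate cover with $f$ markets selects $L$ positions in these lists, in at most $2^{kf}$ ways, where $2f+k-2\le L\le kf$. It is a cover only if the selected alternatives can be split into equal pairs. For $m\ge2k$, this has probability at most
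$$\min\{1,2L/m\}^{L/2}\le(2kf/m)^{f+(k-2)/2}.$$
Since $J\theta/m\le C/C_2$, we may choose $C_2$ so large that
$$E\,\mathcal C(2^k\theta)\le\sum_{f\ge1}\Big(\frac{CJ\theta}m\Big)^f\Big(\frac{2kf}m\Big)^{(k-2)/2}\le\frac{Cn}{r^2m^{k/2}}.$$
The total variation distance between the two Poisson experiments is at most $r\,\mathcal C(2^k\theta)^{1/2}$. If $c_k$ is small, then with probability at least $0.9$ this is at most $1/4$ and there are at least $cJ$ main markets. Fix such a design.

\noindent\underline{Step 3:} (The Second Prior Violates the Null). Let $\bar\beta\in A\mathcal X$ be the mean of the first prior. Let $h$ equal $\sign(\sum_l\xi_{tl})$ on the cell of color $k$ in each main market, and zero elsewhere. By the Paley--Zygmund and Hoeffding inequalities, with probability at least $0.95$,
$$\langle h,\beta-\bar\beta\rangle=\frac{2^{-k}}{2r}\sum_{t\text{ main}}\Big|\sum_l\xi_{tl}\Big|\ge\frac{cJ}{\sqrt r}.$$
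By \eqref{eq:dual} and Lemma \ref{lm:width}(ii), $\rho\ge c/\sqrt r-C\sqrt{m/J}$ with probability at least $0.9$. The hypotheses give
$$r\le2+\sqrt{C_2n/m}\le(2c_k+\sqrt{C_2c_k})J/m,$$
so for small $c_k$ the second term is at most half of the first. Lemma \ref{lm:priors} yields $\epsilon_n(\D)\ge c/\sqrt r\ge c\delta_n''$, and Lemma \ref{lm:pan} completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem[Acharya et~al.(2015)]{adk} Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. \emph{Advances in Neural Information Processing Systems} 28.
\bibitem[Bai et~al.(2026)]{bai} Bai, Y., Ponomarev, K., Santos, A., Shaikh, A. M., Tabord-Meehan, M. and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.
\bibitem[Blanchard et~al.(2018)]{bcg} Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. \emph{Electronic Journal of Statistics} 12.
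\bibitem[Bogdanov et~al.(2002)]{bot} Bogdanov, A., Obata, K. and Trevisan, L. (2002). A lower bound for testing 3-colorability in bounded-degree graphs. \emph{Proceedings of FOCS}.
\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Chang et~al.(2026)]{csz} Chang, H., Saito, K. and Zhu, M. (2026). Alternative computational formulations for testing discrete-choice random utility models: half-space and network-flow formulations. arXiv:2611.19177.
\bibitem[Chierichetti et~al.(2021)]{ckt} Chierichetti, F., Kumar, R. and Tomkins, A. (2021). Light RUMs. \emph{Proceedings of ICML}.
\bibitem[Develin and Sturmfels(2004)]{ds} Develin, M. and Sturmfels, B. (2004). Tropical convexity. \emph{Documenta Mathematica} 9.
\bibitem[Fang et~al.(2020)]{fsst} Fang, Z., Santos, A., Shaikh, A. M. and Torgovitsky, A. (2020). Inference for large-scale linear systems with known coefficients. arXiv:2009.08568. Published in \emph{Econometrica} 91 (2023); numbering refers to the arXiv version.
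\bibitem[Kitamura and Stoye(2018)]{ks} Kitamura, Y. and Stoye, J. (2018). Nonparametric analysis of random utility models. \emph{Econometrica} 86.
\bibitem[Makur and Singh(2025)]{ms} Makur, A. and Singh, J. (2025). Hypothesis testing for generalized Thurstone models. arXiv:2512.02912.
\bibitem[McFadden and Richter(1990)]{mr} McFadden, D. and Richter, M. K. (1990). Stochastic rationality and revealed stochastic preference. In \emph{Preferences, Uncertainty, and Optimality}. Westview Press.
\bibitem[Mourtada and Ga\"iffas(2022)]{mg} Mourtada, J. and Ga\"iffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{Journal of Machine Learning Research} 23.
\bibitem[Paninski(2008)]{pan} Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory} 54.
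\bibitem[Roos and Rissanen(2008)]{rr} Roos, T. and Rissanen, J. (2008). On sequentially normalized maximum likelihood models. \emph{Workshop on Information Theoretic Methods in Science and Engineering}.
\bibitem[Seshadri and Ugander(2020)]{su} Seshadri, A. and Ugander, J. (2020). Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. arXiv:2001.07042.
\bibitem[Tebaldi et~al.(2023)]{tty} Tebaldi, P., Torgovitsky, A. and Yang, H. (2023). Nonparametric estimates of demand in the California health insurance exchange. \emph{Econometrica} 91.
\bibitem[Tsybakov(2003)]{tsy} Tsybakov, A. B. (2003). Optimal rates of aggregation. \emph{Proceedings of COLT}.
\end{thebibliography}

\end{document}
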